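# FINITE TERMINATION OF PROJECTION METHODS FOR QUADRATIC OPTIMIZATION WITH POLYHEDRAL CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract:** The conjugate gradient method minimizes a strictly convex quadratic in $n$ steps with $O(n)$ storage, whatever the conditioning. We study how much of this survives when the feasible set is a polyhedron known only through its projection. We consider deterministic methods in exact arithmetic and count oracle calls only. For a polyhedron with $p$ facets, we find the exact solution with $O(n(p+1))$ projections. When $p\le 2n$, every method needs at least a constant times $n^2/\log n$ projections in the worst case, even with unlimited storage. If each projection also reports its active inequalities, $n+p+2$ calls suffice for $p$ inequalities. However, a method that stores $S$ real numbers and updates them by semialgebraic rules then needs $p\lfloor n^2/(16S+8n)\rfloor$ calls, even for condition number at most $2$. This trade-off is sharp, up to constants and an additive $O(n)$, when $\max\{n,p^2\}\le S\le n^2$.

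**Key words:** *conjugate gradient, projection, finite termination, oracle complexity, storage*

**Mathematics Subject Classification:** *90C20, 90C60, 65F10*

## 1 Introduction

The conjugate gradient (CG) method stores a few vectors and minimizes a strictly convex quadratic on $R^n$ in at most $n$ steps [13]. Zhou [24] extended its Polak-Ribière-Polyak (PRP) form to an arbitrary closed convex set, which the method uses only through projections, and proved global convergence. Other projected and proximal extensions, with complexity bounds, appear in [12, 15]. These results leave open whether any such extension can keep the $n$-step property. Polyhedra are the natural sets for this question, since on each face the problem is a linear system.

Finite termination under bound or linear constraints goes back to Polyak [21], and was developed in [4, 9, 18, 22]. These methods work on one face at a time, and the usual termination proof counts the faces, of which there may be exponentially many. Exact methods for polyhedra given by oracles have bounds that depend on the encoding length [11] or on a condition number [7]. Reconstruction by probing depends on the number of vertices [8]. We know of no published bound for the projection oracle that is polynomial in the dimension and the number of facets alone.

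On the negative side, Faber and Manteuffel [10] showed that short optimal recurrences do not exist for general nonsymmetric linear systems. Following a question in [23], trade-offs between memory and oracle calls were proved for nonsmooth convex optimization in [1, 6, 16, 17]. Those bounds use subgradient or separation oracles and measure memory in bits. They do not cover projections, or the exact arithmetic in which CG terminates.

This paper gives three results for deterministic methods in exact arithmetic, with a strictly convex quadratic objective. Only oracle calls are counted.

1. On a polyhedron with $p$ facets, $n+1$ gradients and $3p(4n+1)+2n+2$ projections give the exact solution (Theorem 3.2).
2. On polytopes with at most $2n$ facets, order $n^2/\log n$ projections are necessary in the worst case (Theorem 4.1). For this class, $n$-step termination therefore becomes $n^2$-step termination, up to a logarithm.
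3. Suppose that projections also report their active inequalities. An algebraic method with $O(n)$ storage still needs order $np$ calls for $p$ inequalities, although $n+p+2$ calls suffice with $O(n^2)$ storage (Theorems 5.2 and 5.5). Each inequality can cost as much as a new run of CG.

The lower bounds use resisting oracles in the sense of [19]. Sect. 2 describes the method and Sect. 3 proves its termination bound. Sect. 4 gives the lower bound for unlimited storage, and Sect. 5 treats limited storage.

## 2 The Projection Method

We consider

$$\min_{x\in\Omega} f(x)=\tfrac12x^TAx-b^Tx, \tag{2.1}$$

under the following assumption.

**Assumption 1.** The matrix $A$ is symmetric positive definite, and $\Omega\subseteq R^n$ is a nonempty polyhedron.

Write $\|\cdot\|$ for the Euclidean norm and $P$ for the projection onto $\Omega$. We use the standard properties [4]

$$(z-P(z))^T(y-P(z))\le0\quad(y\in\Omega),\qquad \|P(z)-P(z')\|\le\|z-z'\|. \tag{2.2}$$

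For $z\notin\Omega$, the first inequality, with $y$ as variable, is the *cut* generated by $z$. A *flat* is a nonempty affine subspace. For a finite set $X$, let $\mathcal F(X)$ be the finite family of flats that are intersections of affine hulls of subsets of $X$.

**Lemma 2.1.** *At most $2n+1$ projections produce a set $X\subseteq\Omega$ with $\operatorname{aff}X=\operatorname{aff}\Omega$.*

*Proof.* Start with $x_0=P(0)$, $X=\{x_0\}$ and $E=\emptyset$. While some $u\ne0$ is orthogonal to both $X-x_0$ and $E$, project $x_0\pm u$.

If both answers are $x_0$, then $u\perp\Omega-x_0$ by (2.2), and we add $u$ to $E$. Otherwise an answer $y\ne x_0$ satisfies $|u^T(y-x_0)|\ge\|y-x_0\|^2>0$, and we add $y$ to $X$. The spans of $X-x_0$ and $E$ are orthogonal, and their total dimension increases at each step. When it reaches $n$, the affine hulls agree. □

In the rest of this section and in Sect. 3 we work inside $\operatorname{aff}\Omega$, whose dimension is denoted by $d$. Interiors and hyperplanes are relative to this space. Every point returned by a projection is added to $X$, and every cut is recorded.

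**Algorithm 1.**

**Step 0.** Recover $A$ and $b$ from $n+1$ gradients. Obtain $X$ from Lemma 2.1.

**Step 1.** Let $\hat x$ minimize $f$ on $\operatorname{aff}\Omega$ subject to the recorded cuts. Set $x=P(\hat x)$. If $x=\hat x$, stop. Otherwise, the cut generated by $\hat x$ becomes the current cut.

**Step 2.** Perform $2n$ *rounds*. In each round, choose $c\in\operatorname{int}\operatorname{conv}X$ such that

$$c\notin\operatorname{aff}(F\cup\{\hat x\})\quad\text{for all }F\in\mathcal F(X)\text{ with }\dim F\le d-2, \tag{2.3}$$

and make the following *move* twice.

(a) Let $w$ be the point where the segment $[c,\hat x]$ meets the hyperplane of the current cut.

(b) Choose $t\in(0,1]$ such that

$$t\|w-x\|<\operatorname{dist}(x,F)\quad\text{for all }F\in\mathcal F(X)\text{ with }x\notin F. \tag{2.4}$$

(c) Put $z=x+t(w-x)$ and replace $x$ by $P(z)$. If $z\notin\Omega$, its cut becomes the current cut.

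**Step 3.** Go to Step 1.

**Remark 2.2.** Condition (2.3) excludes finitely many proper flats, and (2.4) involves finitely many positive distances, so both can be met.

Throughout Step 2, the hyperplane of the current cut contains $x$, and $\hat x$ violates that cut. To see this, note that $z$ lies on the current hyperplane, which settles the case $z\in\Omega$. Also, $z$ is a convex combination of $x$, $c$ and $\hat x$. A new cut is violated by $z$ and satisfied by $x$ and $c$, so it is violated by $\hat x$. Since $c$ satisfies every cut strictly, $w$ is well defined.

**Remark 2.3.** Step 1 is the cutting plane step of Kelley [14]. The purpose of Step 2 is to turn a cut into a facet inequality. The method does not need to know $p$. Its computations between calls are finite, but enumerating $\mathcal F(X)$ is expensive, and we claim no polynomial bound on the arithmetic work.

## 3 Finite Termination

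Let $\Omega_1,\dots,\Omega_p$ be the facets of $\Omega$. Define

$$L_j=\operatorname{aff}(X\cap\Omega_j),\qquad \Phi=\sum_{j=1}^p(1+\dim L_j),$$

with $\dim\emptyset=-1$. Then $\Phi$ never decreases and $0\le\Phi\le np$. The method does not know the sets $L_j$, but each nonempty one belongs to $\mathcal F(X)$.

Let $I(x)=\{j:x\in\Omega_j\}$, and let $r(x)$ be the rank of the normals of these facets. Thus $r(x)$ is the codimension of the smallest face containing $x$. Put

$$\Psi=2\Phi-r(x).$$

**Lemma 3.1.** *No move decreases $\Psi$. If the current cut at the start of a round is not a facet inequality, that round increases $\Psi$ by at least one.*

*Proof.* Consider a move from $x$ to $x^+$, and let $j\in I(x^+)\setminus I(x)$. Then $x\notin L_j$. By (2.2), $\|x^+-x\|\le t\|w-x\|$, so (2.4) shows that $x^+$ is not in the old $L_j$. Hence $\dim L_j$ increases.

If there are $m$ such indices, $\Phi$ increases by at least $m$ and $r$ by at most $m$. If there are none and $I(x^+)\ne I(x)$, the smallest face becomes strictly larger and $r$ decreases. Therefore $\Psi$ does not decrease, and it stays constant only if $I(x)$ and $\Phi$ both do.

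Suppose that this happens in both moves of a round. Denote the successive points by $x,x_1,x_2$, and the data of the moves by $(w_i,t_i,z_i)$, $i=1,2$. Let $H$ be the hyperplane of the initial cut, and let $G$ be the affine hull of the common smallest face of the three points. Then $G\subseteq H$. Let $\Pi$ be the orthogonal projector onto the normal space of $G$. Since $x_i\in G$ and $z_i-x_i$ is normal to $G$,

$$z_i-x_i=t_ie_i,\qquad e_i=\Pi(w_i-x),\qquad i=1,2. \tag{3.1}$$

(i) Suppose that $e_1=0$, so that $x_1=z_1$. Put $F=\bigcap_{j\in I(x)}L_j$, with the sets $L_j$ taken at the start of the round. We have $x\in F$, and $x_1\in F$ because $\Phi$ is unchanged. Hence $w_1\in F$ and $c\in\operatorname{aff}(F\cup\{\hat x\})$. By (2.3), $\dim F\ge d-1$. Since $F\subseteq G\subseteq H$, the initial cut is a facet inequality.

(ii) Suppose that $e_1\ne0$. The new cut has normal $e_1$ and is violated by $w_1$. Thus $w_2=(1-\theta)w_1+\theta c$ for some $\theta\in(0,1)$, and $e_1^Te_2=0$. It follows that

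$$\|e_2\|^2=\theta e_2^T\Pi(c-x)=\theta e_2^T(c-x_2)\le0,$$

where the inequality uses (2.2) and (3.1). So $w_2\in G\subseteq H$. This is impossible, because $w_1\in H$ and $c\notin H$.

Thus $\Psi$ can stay constant only if the initial cut is a facet inequality. □

**Theorem 3.2.** *Let Assumption 1 hold and let $\Omega$ have $p$ facets. Algorithm 1 stops at the exact solution of (2.1) after $n+1$ gradient evaluations and at most*

$$3p(4n+1)+2n+2$$

*projections.*

*Proof.* The feasible set in Step 1 contains $\Omega$, so $\hat x$ is optimal when the method stops. A complete pass through Steps 1–3 uses $4n+1$ projections.

If a facet inequality becomes the current cut during a pass, then $\hat x$ violates it, so it was not recorded in an earlier pass. There are at most $p$ such passes.

In any other pass, Lemma 3.1 shows that $\Psi$ increases by at least $2n$ during Step 2. Since $0\le r\le n$, the increase of $\Phi$ is at least $n/2$. There are at most $2p$ passes of this kind. Step 0 and the final test use at most $2n+2$ further projections. □

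## 4 A Lower Bound for All Deterministic Methods

In this section, a method is any deterministic rule that chooses each query, and finally an output, from the previous answers. It knows $f$, and its storage and computation are unlimited.

**Theorem 4.1.** *There is a constant $c_0>0$ with the following property. For every sufficiently large $n$, there are a strictly convex quadratic $f$ and a finite family of polytopes in $[0,1]^n$, each with at most $2n$ facets, such that every deterministic method using at most $c_0n^2/\log n$ projections misses the solution by more than $1/3$ on some member of the family.*

The construction has about $n/\log n$ stages. Each stage has two unknown inequalities, and a projection reveals at most one coefficient of each. Together they encode a binary key, which is needed to reach the inequalities of the next stage.

### 4.1 The polytopes

Put

$$k=\lceil2\log_2n\rceil,\qquad N=\left\lfloor\frac{n}{2(3k+2)}\right\rfloor,\qquad d=n-N(3k+2).$$

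For large $n$ we have $N\ge1$ and $d\ge\max\{n/2,\,2N,\,k+1\}$. Define $\Lambda_1=1$ and

$$L_j=40d\Lambda_j^2,\qquad C_j=L_j^{2^{d+1}},\qquad \Lambda_{j+1}=\Lambda_j+2dC_j^2,\qquad \tau=\frac1{2C_N}.$$

The variables are a vector $s$ in the simplex $\Sigma=\{s\in R^d:s\ge0,\ \sum_is_i=\tau\}$ and, for $j=1,\dots,N$,

$$u_{j,0},u_{j,1}\in[0,1],\qquad v_{j,0},v_{j,1},e_j\in[0,1]^k.$$

An instance consists of *rows* $a_{j,0},a_{j,1}\in[1,C_j]^d$ and *keys* $\xi_j\in\{0,1\}^k$. Its further constraints are

$$a_{j,r}^Ts\le u_{j,r}+\|v_{j-1,r}-\xi_{j-1}\|_1,\qquad j=1,\dots,N,\quad r=0,1, \tag{4.1}$$

where the last term is absent for $j=1$. These constraints are linear on the cube, and their left sides lie in $[\tau,1/2]$. The number of facets is at most $d+2(n-d)+2N\le2n$.

Write $[t]=\min\{1,\max\{0,t\}\}$. For fixed $s$, the constraints (4.1) involve disjoint groups of variables. After reflecting some coordinates, the projection of each group is described by the next lemma.

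**Lemma 4.2.** *Let $\eta\in R^m$ with $1\le m\le k+1$. For $0<t<1$, let*

$$\chi(t)=\min\Big\{\tfrac12\|y-\eta\|^2:\ y\in[0,1]^m,\ \textstyle\sum_ly_l\ge t\Big\}.$$

*Then $\chi$ is convex and differentiable, $\chi'$ is nonnegative and $1$-Lipschitz, and the minimizer is $y_l=[\eta_l+\chi'(t)]$. Moreover, for $0<t'<1$,*

$$\chi'(t)=0\quad\text{whenever}\quad 0<t\le t'-(k+1)\chi'(t'). \tag{4.2}$$

*Proof.* Put $\Theta(\lambda)=\sum_l[\eta_l+\lambda]$. A multiplier for the last constraint is a number $\lambda\ge0$ with $\Theta(\lambda)\ge t$, and with equality if $\lambda>0$. Wherever $0<\Theta<1$, the slope of $\Theta$ is at least one. The multiplier is therefore unique and $1$-Lipschitz in $t$, and it is the derivative of the convex value function $\chi$. Since $\Theta$ is $(k+1)$-Lipschitz, $\Theta(0)\ge t'-(k+1)\chi'(t')$. This gives (4.2). □

Fix a query, and impose only the constraints of stages $1,\dots,j$, with the earlier rows and keys fixed. The $s$-part of the projection minimizes

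$$J(s)=\psi(s)+\chi_0(a_{j,0}^Ts)+\chi_1(a_{j,1}^Ts) \tag{4.3}$$

over $\Sigma$. Here $\psi$ is half the squared distance to the $s$-part of the query, plus the functions $\chi$ of the earlier stages. It is $1$-strongly convex, and its gradient is $\Lambda_j$-Lipschitz on $\Sigma$.

**Lemma 4.3.** *Write $L=L_j$. Split $\{1,\dots,d\}$ into nonempty sets $K$ and $U$, and let $L\le M\le C_j/L$. Suppose that the two rows of stage $j$ have fixed common entries on $K$, all at most $M/L$. For each query, at least one of the following holds.*

*(a) For some $i\in U$, the projection is the same for all pairs of rows that have entry $M$ at $i$ and entries at least $LM$ on $U\setminus\{i\}$.*

*(b) The projection is the same for all pairs of rows that have entries at most $M/L$ on $U$.*

*Proof.* Write $\Lambda=\Lambda_j$. Let $s^0$ minimize $\psi$ over $\Sigma$, and let $s^1$ minimize $J$ among the points of $\Sigma$ supported on $K$. Choose $i\in U$ to minimize $\partial_i\psi(s^1)$. Give both rows the entry $M$ at $i$, and let $s^2$ minimize $J$ among the points supported on $K\cup\{i\}$.

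On this face both rows act as one vector $\bar a$. Put

$$\lambda_q=(\chi_0'+\chi_1')(\bar a^Ts^q)\quad(q=1,2),\qquad \delta=\|s^2-s^1\|,\qquad m=s_i^2.$$

For $q=1,2$, optimality gives a number $\mu_q$ such that $\partial_l\psi(s^q)+\lambda_q\bar a_l\ge\mu_q$ for all permitted indices $l$, with equality when $s_l^q>0$. By the choice of $i$ and the Lipschitz bound,

$$\partial_l\psi(s^2)+\lambda_2M+2\Lambda\delta\ge\mu_2,\qquad l\in U. \tag{4.4}$$

(i) Suppose that $\lambda_2M\ge\delta$. Since $L\ge1+2\Lambda$, inequality (4.4) shows that $s^2$ minimizes $J$ over all of $\Sigma$ for every pair of rows in (a). The values $a_{j,r}^Ts^2$ do not depend on the unspecified entries, so the rest of the projection does not either.

(ii) Suppose that $\lambda_2M<\delta$. By the optimality conditions and (4.4), $s^2$ minimizes $\psi(s)+g^Ts$ over $\Sigma$ for some $g$ with $\|g\|_\infty\le3\Lambda\delta$. Strong convexity gives

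$$\|s^0-s^2\|_1\le\sqrt d\,\|g\|\le3\Lambda d\delta. \tag{4.5}$$

We claim that

$$\delta\le6\Lambda m. \tag{4.6}$$

This is clear if $m=\tau$. Otherwise $s_l^2>0$ for some $l\in K$, and then $\partial_l\psi(s^2)\le\mu_2\le\partial_i\psi(s^2)+\delta$. Hence $\partial_l\psi(s^1)\le\partial_i\psi(s^1)+3\Lambda\delta$. Since $\bar a_l\le M$, we obtain

$$\partial_i\psi(s^1)+\lambda_1M\ge\mu_1-3\Lambda\delta.$$

The derivative of $J$ at $s^1$ in the direction $s^2-s^1$ is thus at least $-3\Lambda\delta m$. Therefore

$$0\ge J(s^2)-J(s^1)\ge-3\Lambda\delta m+\tfrac12\delta^2,$$

which proves (4.6).

Let $a$ be any row allowed in (b). By (4.5), (4.6) and $L=40d\Lambda^2$,

$$a^Ts^0\le\bar a^Ts^2-Mm+\frac ML(1+18\Lambda^2d)m\le\bar a^Ts^2-\frac{Mm}2.$$

Also $(k+1)\lambda_2\le6d\Lambda m/M\le Mm/2$. Hence (4.2) gives $\chi_0'(a^Ts^0)=\chi_1'(a^Ts^0)=0$. So $s^0$ minimizes $J$, and both new multipliers vanish. The projection equals the one obtained without the constraints of stage $j$. □

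### 4.2 Proof of Theorem 4.1

*The answers.* We answer $d-2$ queries in each stage. During stage $j$ we project onto the polytope with the constraints of stages $1,\dots,j$ only.

At the start of the stage, set $K=\{1\}$ and give both rows the entry $1$ there. The entries on $U$ remain free in an interval $[L_j^\alpha,L_j^\beta]$, where initially $\alpha=0$ and $\beta=2^{d+1}-2$. For each query, put $\gamma=(\alpha+\beta)/2$ and apply Lemma 4.3 with $M=L_j^\gamma$.

- If (a) holds, fix entry $i$ of both rows at $M$, move $i$ to $K$, and set $\alpha=\gamma+1$.
- Otherwise, set $\beta=\gamma-1$.

In either case, return the common projection. The intervals are nested, so all later choices agree with this answer. Fixed entries never exceed $L_j^\alpha$. After $t\le d-2$ queries, $\beta-\alpha=2^{d+1-t}-2\ge6$ and $U\ne\emptyset$. Thus the lemma always applies.

At the end of the stage, round the vectors $v_{j,0}$ and $v_{j,1}$ of all answers given so far to nearest points of $\{0,1\}^k$. This gives at most $2N(d-2)<2^k$ points. Choose $\xi_j$ different from all of them. Every answer so far then has $\|v_{j,r}-\xi_j\|_1\ge1/2$, so it satisfies the constraints of stage $j+1$, whatever their rows. For $j=N$ there is no next stage, and we allow any key.

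Next put

$$\theta_j=\sum_{l=1}^k\xi_{j,l}2^{-l}+2^{-k-1}.$$

Set the remaining entries of both rows to $L_j^\alpha$, and add $\theta_j\|a_{j,0}\|_1$ to one of these entries in $a_{j,1}$. That entry is at most $(d+1)L_j^\alpha$, so it stays in the permitted interval. With $\bar s=(\tau/d)(1,\dots,1)^T$, we have

$$a_{j,1}^T\bar s=(1+\theta_j)a_{j,0}^T\bar s. \tag{4.7}$$

Each answer is a projection onto a set containing the final polytope, and it belongs to the final polytope. It is therefore the true projection. Moreover, the first $N(d-2)$ answers do not depend on $\xi_N$. Over all methods, this procedure can produce only finitely many instances, and these form our family.

*The objective.* Order the scalar variables outside $s$ by stages. Within stage $j$, take $u_{j,0},u_{j,1}$ first, followed by $v_{j,0,l},v_{j,1,l},e_{j,l}$ for $l=1,\dots,k$. Introduce the linear expressions

$$\rho_{j,1}=u_{j,1}-u_{j,0},\qquad \rho_{j,l+1}=2\rho_{j,l}-e_{j,l}.$$

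Give each variable a *target*, which is an affine function of earlier variables:

| Variable | Target |
|---|---|
| $u_{j,r}$ | $0$ |
| $v_{j,r,l}$ | $2^k\tau^{-1}(2\rho_{j,l}-u_{j,0})$ |
| $e_{j,l}$ | $u_{j,0}+v_{j,0,l}-1$ |

Denote the ordered variables by $y_1,\dots,y_{n-d}$ and their targets by $T_i$. For $0<\omega<1$, let

$$f=\|s-\bar s\|^2+\sum_i\omega^i(y_i-T_i)^2.$$

This quadratic is strictly convex because the system is triangular. It does not depend on the instance.

Consider its minimizer on one polytope, and fix the variables preceding $y_i$. The feasible interval for $y_i$ is $[0,1]$, except that (4.1) may raise the lower endpoint for a variable $u_{j,r}$. Later constraints impose no restriction, since they can be met by setting later variables $u$ to one.

Let $y_i^*$ be the point of this interval nearest to $T_i$. Replace $y_i$ by $y_i^*$ and complete the vector feasibly. This saves at least $\omega^i(y_i-y_i^*)^2$ in the $i$th term and costs $O(\omega^{i+1})$ in later terms. Hence $|y_i-y_i^*|=O(\sqrt\omega)$. In the same way, $\|s-\bar s\|=O(\sqrt\omega)$. Since $y_i^*$ depends continuously on earlier variables, the minimizer converges, as $\omega\to0$, to the point defined successively by $s=\bar s$ and $y_i=y_i^*$.

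We show by induction on $j$ that this limit has $v_{j,0}=v_{j,1}=\xi_j$. By the induction hypothesis, the last term of (4.1) vanishes. So $u_{j,r}=a_{j,r}^T\bar s$, and (4.7) gives $\rho_{j,1}=\theta_ju_{j,0}$.

Suppose that $\rho_{j,l}/u_{j,0}$ has binary expansion $0.\xi_{j,l}\dots\xi_{j,k}1$. Then $2\rho_{j,l}-u_{j,0}$ is at least $2^{-k}\tau$ if $\xi_{j,l}=1$, and is negative otherwise. Thus $v_{j,r,l}=\xi_{j,l}$ and $e_{j,l}=\xi_{j,l}u_{j,0}$. Consequently $\rho_{j,l+1}/u_{j,0}$ has the same expansion with its first digit removed. This completes the induction.

The family is finite, so we can fix one $\omega$ for which every solution satisfies $\|v_{N,0}-\xi_N\|_\infty<1/10$. A method making at most $N(d-2)$ queries gives the same output for $\xi_N=0$ and for $\xi_N=(1,\dots,1)$. The two solutions are more than $4/5$ apart, so one of the errors exceeds $1/3$. Finally, $N(d-2)\ge c_0n^2/\log n$. □

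**Remark 4.4.** These instances are extremely ill conditioned. The theorem concerns bounds that, like the $n$-step bound of CG, do not depend on the numerical data.

## 5 Methods with Limited Storage

The preceding argument hides the inequalities from the method. We now show that CG-type methods meet a second obstruction, even when active inequalities are disclosed and $A$ is well conditioned.

Let $\Omega$ be described by $p\ge1$ inequalities. In this section, a *call* at $z$ returns $f(z)$, $\nabla f(z)$, $P(z)$, and all inequalities active at $P(z)$. Reported inequalities are kept on a read-only list, which costs no storage. Lower bounds for this oracle also hold for the plain gradient and projection oracles.

**Definition 5.1.** An *algebraic method with storage $S$* keeps a state $\sigma\in R^S$ between calls, starting from a fixed state. Its next query or output, and its decision to stop, are semialgebraic functions of the state and the list. Its next state is a semialgebraic function of these and the answer. The functions may depend on $n$, $p$ and the number of calls made.

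Here a function is semialgebraic if its graph is described by finitely many polynomial equations and inequalities. This permits any bounded number of arithmetic operations, roots and comparisons per call, and the exact solution of stored quadratic programs. CG has storage $O(n)$ in this sense. So does the projected PRP method of [24] with a fixed initial trial step.

**Theorem 5.2.** *Suppose that an algebraic method with storage $S$ finds the exact solution of (2.1) whenever Assumption 1 holds, $A$ has condition number at most $2$, and $\Omega$ is described by $p$ inequalities. Then on some such problem it makes at least*

$$p\left\lfloor\frac{n^2}{16S+8n}\right\rfloor$$

*calls.*

The proof counts transcendence degrees, a classical method in algebraic complexity [3]. It also runs several queries from one stored state, as in lower bounds for succinct data structures [5].

Call a vector *generic* over a countable field $K\subset R$ if its entries are algebraically independent over $K$. For a symmetric matrix, use the entries on and above the diagonal. Generic points are dense. We use two standard consequences of the Tarski–Seidenberg theorem [2].

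(F1) If a semialgebraic map is defined over $K$, its value at $u$ is algebraic over $K(u)$.

(F2) If a semialgebraic set defined over $K$ contains a point generic over $K$, it contains a neighborhood of that point.

**Lemma 5.3.** *Let the symmetric matrix $A$ be generic over $K$, and let $\sigma\in R^S$. Suppose that each of $q_1,\dots,q_m\in R^n$ is algebraic over the field generated by $K$, $\sigma$ and the preceding products $Aq_l$. If $\operatorname{span}\{Aq_1,\dots,Aq_m\}$ contains $k$ linearly independent vectors of $K^n$, then $S\ge k(n-2m)$.*

*Proof.* Delete every $q_i$ that is a linear combination of its predecessors, since its product is already algebraic over the preceding field. This only strengthens the conclusion, so assume that the $q_i$ are independent. Put

$$K_i=K(\sigma,q_1,Aq_1,\dots,q_i,Aq_i).$$

The symmetric matrices $B$ with $Bq_i=Aq_i$ for all $i$ form an affine space, defined over $K_m$, of dimension $(n-m)(n-m+1)/2$. Since $A$ is generic,

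$$\operatorname{trdeg}(K_m/K)\ge\frac{n(n+1)}2-\frac{(n-m)(n-m+1)}2=\sum_{i=1}^m(n-i+1). \tag{5.1}$$

For an upper bound, note that $\sigma$ contributes at most $S$, and adjoining $q_i$ contributes nothing. The product $Aq_i$ contributes at most $n-i+1$, because $q_l^TAq_i=q_i^TAq_l$ is already known for $l<i$.

Let $W$ be the span of the $k$ given vectors. The dimension of $W+\operatorname{span}\{Aq_1,\dots,Aq_i\}$ rises from $k$ to $m$ in $m$ steps, so it fails to rise at exactly $k$ steps. At such a step, $Aq_i$ lies in a space of dimension at most $m$ defined over $K_{i-1}$. It then contributes at most $m\le(n-i+1)-(n-2m)$. Therefore

$$\operatorname{trdeg}(K_m/K)\le S+\sum_{i=1}^m(n-i+1)-k(n-2m).$$

Comparison with (5.1) proves the lemma. □

*Proof of Theorem 5.2.* Put $h=\lfloor n^2/(16S+8n)\rfloor$ and $k=\lfloor2S/n\rfloor+1$. We may assume that $h\ge1$. Then

$$2hk\le n/4,\qquad kn/2>S. \tag{5.2}$$

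If the method stops, regard it as querying its output from then on. It suffices to make its first $ph$ queries differ from the solution.

Let $K_*$ be the countable field generated by the coefficients of the method. Choose $A$ generic over $K_*$ and close to the identity, and let $b=0$. We construct vectors $a_j$, each generic over $K_*(A,a_1,\dots,a_{j-1})$, and put

$$\Omega^j=\{x:a_i^Tx\ge1,\ i\le j\},\qquad \hat x_j=\frac{A^{-1}a_j}{a_j^TA^{-1}a_j}.$$

Stage $j$ consists of $h$ calls, answered for $\Omega^j$. We maintain two properties:

(i) every projection $y$ returned before stage $j$ satisfies $a_j^Ty>1$;

(ii) $a_i^T\hat x_j>1$ for all $i<j$.

By (i), adding the $j$th inequality changes no earlier answer or list. By (ii), $\hat x_j$ minimizes $f$ over $\Omega^j$. Any generic $a_1$ starts the construction.

Let $V_j$ be the span of the $h$ queries and $h$ projections of stage $j$. We claim that

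$$\hat x_j\notin V_j. \tag{5.3}$$

Fix the state $\sigma$ and the list at the start of the stage. By (F1), $\sigma$ is algebraic over $K_*(A,a_1,\dots,a_{j-1})$. Rerun the stage with a variable vector $a$ in place of $a_j$, and call the resulting span $V(a)$. The set of $a$ for which the polyhedron is nonempty and $a\in AV(a)$ is semialgebraic over $K_*(A,a_1,\dots,a_{j-1},\sigma)$.

If (5.3) fails, this set contains $a_j$, and by (F2) it contains an open set. Choose $a^{(1)},\dots,a^{(k)}$ in it, jointly generic over the same field. They are linearly independent, and $A$ is generic over

$$K=K_*(a_1,\dots,a_{j-1},a^{(1)},\dots,a^{(k)}).$$

List the queries and projections of these $k$ runs in order. A projection is algebraic over $K$ and its query, and $f(z)=\frac12z^TAz$. By (F1), this list of $2hk$ vectors satisfies the hypotheses of Lemma 5.3. Hence $S\ge k(n-4hk)\ge kn/2$, contrary to (5.2). This proves (5.3).

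By (5.3), there is $u\perp V_j$ with $u^T\hat x_j=-2$. Consider

$$a(\varepsilon)=a_j+\varepsilon(u+a_j),\qquad \hat x(\varepsilon)=\frac{A^{-1}a(\varepsilon)}{a(\varepsilon)^TA^{-1}a(\varepsilon)}.$$

A returned projection $y$ with $a_j^Ty=1$ belongs to stage $j$, so $a(\varepsilon)^Ty=1+\varepsilon$. Moreover,

$$a_j^T\hat x(\varepsilon)=1-\varepsilon(u+a_j)^T\hat x(\varepsilon)=1+\varepsilon+o(\varepsilon).$$

All other inequalities needed in (i) and (ii) for stage $j+1$ are strict at $\varepsilon=0$. Thus all of them hold for small $\varepsilon>0$. They are open conditions, so a generic $a_{j+1}$ near $a(\varepsilon)$ continues the construction.

The solution on $\Omega^p$ is $\hat x_p$. It is not a query of stage $p$, by (5.3). It is not an earlier query either, since its projection would then contradict (i). □

For the upper bound, we store a Krylov basis at regular intervals. Short representations of this kind have been used for Krylov subspace recycling in [20].

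**Lemma 5.4.** *Let $A$ be symmetric positive definite and let $1\le h\le n$ be an integer. With storage $O(n^2/h)$, an algebraic method can solve $q$ systems $Ay=g$, given one at a time, using at most $2n+4qh$ products with $A$.*

*Proof.* Run to termination, the Lanczos recurrence produces an orthonormal chain spanning an invariant subspace. We maintain mutually orthogonal chains, each of length at least $h$. We store their recurrence coefficients and two consecutive vectors every $h$ steps. This takes at most $4n/h$ vectors and $O(n)$ scalars.

Every chain vector equals $\pi(A)v+\pi'(A)v'$, where $v,v'$ are stored and the polynomials $\pi,\pi'$ have degree less than $h$. The polynomials are determined by the stored coefficients.

Let $Q$ have all chain vectors as columns. The tridiagonal matrix $T=Q^TAQ$ is stored. The vector $Q^Tg$ is determined by the $O(n)$ numbers $v^TA^lg$ with $l<h$, so it costs at most $h$ products. Any vector $Q\gamma$ costs at most $h$ products by Horner's rule. Thus $3h$ products give both $QT^{-1}Q^Tg$ and $g'=g-QQ^Tg$.

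Solve $Ay'=g'$ by CG and return $y=QT^{-1}Q^Tg+y'$. CG takes $\ell$ products, where $\ell$ is the length of the chain of $g'$. This chain is orthogonal to the stored ones. If $\ell\ge h$, store it, using $\ell$ further products. The stored lengths sum to at most $n$, which gives the bound. □

**Theorem 5.5.** *Let Assumption 1 hold, with $\Omega$ described by $p$ inequalities, and use the calls of this section.*

*(a) An algebraic method with storage $O(n^2)$ solves (2.1) exactly in at most $n+p+2$ calls.*

*(b) For each integer $1\le h\le n$, an algebraic method with storage $O(n^2/h+p^2)$ solves (2.1) exactly in $O(n+ph)$ calls.*

*Proof.* Repeatedly minimize $f$ subject to the reported inequalities, and project the minimizer $\hat x$. If $\hat x\notin\Omega$, then $\hat x-P(\hat x)$ is a nonzero nonnegative combination of active outward normals. So $\hat x$ violates an active inequality, which must be new. At most $p+1$ such projections are needed. Recovering and storing $A$ and $b$ first gives (a).

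For (b), write the inequalities as $a_i^Tx\ge\beta_i$, and obtain $b=-\nabla f(0)$. Store $A^{-1}b$ and the numbers $a_i^TA^{-1}a_l$ for the reported inequalities. Each new inequality requires one linear system to update these numbers. They determine the dual of the relaxed problem. Its least-norm solution $\lambda$ gives $\hat x=A^{-1}(b+\sum_i\lambda_ia_i)$ by one more linear system. There are $O(p)$ systems in total, so Lemma 5.4 applies. □

For $\max\{n,p^2\}\le S\le n^2$, the choice $h=\lceil n^2/S\rceil$ gives $O(n+pn^2/S)$ calls with storage $O(S)$. In this range Theorem 5.2 is sharp, up to constants and the additive term $O(n)$.

## 6 Conclusions

A strictly convex quadratic can be minimized exactly over a polyhedron with a number of projections that depends only on the dimension and the number of facets. With at most $2n$ facets, the optimal deterministic count lies between constant multiples of $n^2/\log n$ and $n^2$. Hence no deterministic projected CG method, whatever its directions and line search, terminates on all such problems within $O(n)$ projections. Reporting the active inequalities restores a linear count. For $p=n$, however, an algebraic method attains it only with storage of order $n^2$.

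Our lower bounds do not cover randomized methods, or constraints known in advance, such as an explicitly given box. It also remains open whether the logarithm in Theorem 4.1 can be removed, and whether Theorem 3.2 can be achieved with polynomial arithmetic work.
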